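# On the Convergence of Fourier Collocation for Invariant Tori of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's equations with a smooth periodic potential and Diophantine frequencies. We prove that if there is a smooth invariant torus which is a graph over the angles, then on every sufficiently fine grid the Fourier collocation equations have a solution which approximates it with spectral accuracy. The potential need not be small, and no parameters are excluded. For two frequencies with badly approximable ratio, the discrete solutions of least action converge to the torus if it exists, and their limit measures are Mather measures whether it exists or not. For almost all vectors of three or more frequencies, least action selects the torus of a nonconstant potential only under a bound on the amplitude, and we find the critical exponent. Finally we construct a reversible system for which collocation diverges.

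## 1. Introduction

This paper concerns the computation of quasi-periodic motions $x(t)=\omega t+u(\omega t)$ of a mechanical system $\ddot x+\nabla V(x)=0$ with $d\ge2$ angles. If $D=\omega\cdot\partial_\theta$, the periodic function $u$ must satisfy

$$D^2u+\nabla V(\theta+u)=0. \tag{1.1}$$

The simplest discretization replaces $u$ by a trigonometric polynomial $w$ and requires

$$D^2w+\nabla V(\theta+w)=0\quad\text{at the points }\theta=2\pi j/N,\quad j\in\mathbb Z^d. \tag{1.2}$$

Hald [6, Section 6] solved (1.2) for two discs joined by a spring, using the fast Fourier transform and a variant of Moser's iteration. He closed his paper by noting that convergence of $w$ to $u$ had not been proved. The difficulty is that the eigenvalues $(\omega\cdot k)^2$ of $-D^2$ accumulate at zero. The linearization of (1.1) can be inverted thanks to an exact cancellation, and the grid destroys this cancellation for the highest modes.

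To our knowledge the question has remained open. Convergence theorems for Galerkin and collocation methods assume that the linearized operator has a bounded inverse, see [11] and [7, Theorem 5.2], and this excludes small divisors. The a posteriori form of KAM theory leads from a sufficiently accurate approximation to a true torus, and is the basis of fast algorithms and computer assisted proofs, see [15], [8], [5]. It does not show that (1.2) has a solution near $u$. The method of Craig, Wayne and Bourgain inverts truncated operators with small divisors, but for small perturbations and after parameters have been excluded, see [4], [2]. Mather measures have been approximated by discretizations of a different kind, see [3].

In Section 2 we write (1.2) as a discrete form of Percival's variational principle [13]. Section 3 contains the main estimate: for polynomials of moderate amplitude the aliasing error in the action is, up to a negligible term, a small fraction of the excess of the action over its minimum. In Section 4 we deduce convergence for every smooth Diophantine torus which is a graph over the angles. In Section 5 we treat two frequencies with badly approximable ratio, where neither a bound on the amplitude nor the existence of a torus is needed. In Section 6 we show that the bound is needed for almost all $\omega$ when $d\ge3$, and that reversibility, on which Hald based the existence of $u$, does not imply convergence. In Section 7 we return to Hald's iteration and his discs.

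## 2. The Discrete Problem

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ and $V\in C^\infty(\mathbb T^d)$. A constant positive definite mass matrix is absorbed in the inner product $(\cdot,\cdot)$ on $\mathbb R^d$, and $\nabla V$ is the gradient for this product. For integer vectors $|k|$ is the max-norm. We assume throughout that

$$|\omega\cdot k|\ge\gamma|k|^{-\tau}\qquad(k\ne0), \tag{2.1}$$

where $\gamma>0$ and $\tau\ge d-1$. Integrals over $\mathbb T^d$ are mean values, $\|\cdot\|$ is the $L^2$ norm, and $\operatorname{amp}w=\|w-\int w\|_\infty$. Constants $C$ do not depend on $N$, and $O(N^{-\infty})$ means $O(N^{-r})$ for every $r$.

By a *torus* we mean a smooth solution $u:\mathbb T^d\to\mathbb R^d$ of (1.1) for which $h(\theta)=\theta+u(\theta)$ is a diffeomorphism. We put $M=h'$. The translates $u_c(\theta)=c+u(\theta+c)$ are tori as well.

Let $\Lambda_N=-\Lambda_N$ be a set of integer vectors with $|k|\le N/2$ which contains all $k$ with $|k|<N/2$ and has no two elements congruent modulo $N$. Let $X_N$ be the space of real, $\mathbb R^d$-valued trigonometric polynomials with frequencies in $\Lambda_N$, and let $P$ be the orthogonal projection on $X_N$. The choice of $\Lambda_N$ implies

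$$\int(v,w)\,e^{-iNm\cdot\theta}=0\qquad(v,w\in X_N,\ m\in\mathbb Z^d,\ m\ne0). \tag{2.2}$$

We will use the inequalities $\|v\|_\infty\le N^{d/2}\|v\|$ and $\|\partial_iv\|\le N\|v\|$ on $X_N$. The second also holds in the max-norm, by Bernstein's theorem.

The mean of a function $f$ over the grid is $[f]=\sum_m\hat f(Nm)$. We define $I_Ng\in X_N$ by $\int(I_Ng,v)=[(g,v)]$ for all $v\in X_N$. Its coefficients are the discrete Fourier coefficients of $g$. By (2.2), $I_N$ is the identity on $X_N$ and $\|I_Ng\|\le\|g\|_\infty$. The discrete problem is

$$F_N(w):=-D^2w-I_N\nabla V(\theta+w)=0,\qquad w\in X_N. \tag{2.3}$$

For odd $N$ this is exactly (1.2). If $V$ is even, $F_N$ maps odd functions to odd functions. For odd $w$ and maximal $\Lambda_N$, (2.3) is then exactly (1.2) for even $N$ too, and this is the case considered in [6].

Eqs. (1.1) and (2.3) are the Euler equations of

$$A(w)=\tfrac12\|Dw\|^2-\int V(\theta+w),\qquad A_N(w)=\tfrac12\|Dw\|^2-[V(\theta+w)].$$

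The function $A_N$ is periodic in $\int w$ and coercive in the other coefficients of $w\in X_N$. Hence all the minimizers considered below exist. Comparison with $w=0$ shows that they satisfy $\|Dw\|^2\le4\|V\|_\infty$.

The first lemma is a form of Weierstrass' classical argument. Its quadratic part is the factorization used in [15].

**Lemma 1.** Let $u$ be a torus, let $w$ be smooth and periodic, and define $\xi$ by $\theta+w=h(\theta+\xi)$. Then

$$A(w)-A(u)=\tfrac12\|M(\theta+\xi)D\xi\|^2.$$

*Proof.* Let $p=\omega+Du$, $\ell=\frac12|p|^2-V\circ h$ and $b_i=(p,\partial_ih)$. Eq. (1.1) gives $\partial_i\ell=Db_i$. Thus $\partial_ib_j-\partial_jb_i$ is annihilated by $D$, and since it has mean zero it vanishes. Let

$$\Phi(s)=\int\Big\{\ell(\theta+s\xi)+s\sum_j b_j(\theta+s\xi)D\xi_j\Big\}.$$

The two identities give $\Phi'(s)=\int D\{\sum_ib_i(\theta+s\xi)\xi_i\}=0$. Since $\omega+Dw=p(\theta+\xi)+M(\theta+\xi)D\xi$, the two sides in the lemma differ by $\Phi(1)-\Phi(0)$. ∎

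We write $\eta=\|D\xi\|$. Then $A(w)-A(u)$ lies between two positive multiples of $\eta^2$. In particular the torus is unique up to translation. If $V$ is even, then $-u(-\theta)$ is a translate $u_c$, and $u_{c/2}$ is odd.

## 3. The Aliasing Error

Let $w\in X_N$ and $f=V(\theta+w)$. We must estimate

$$A(w)-A_N(w)=\sum_{m\ne0}\hat f(Nm).$$

Let $\alpha=1+\operatorname{amp}w$. Bernstein's inequality gives $|\partial_i^rf|\le C_r(N\alpha)^r$, so for every integer $r\ge1$

$$|\hat f(Nm)|\le C_r(\alpha/|m|)^r. \tag{3.1}$$

For small $m$ we use instead that the mode $Nm$ oscillates rapidly in time. Its frequency is $\Omega_m=N|\omega\cdot m|$.

We fix a real, even Schwartz function $\psi$ on $\mathbb R$ such that $\int\psi(s)e^{-i\nu s}ds$ equals one for $\nu$ near zero and vanishes for $|\nu|\ge1$.

**Lemma 2.** Let $u$ be a torus, $B>0$ and $0<\delta<1$. If $w\in X_N$, $\|Dw\|\le B$ and $\Omega=\Omega_m\ge1$, then

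$$|\hat f(Nm)|\le C\eta^2\Omega^{\delta-1}+O(\Omega^{-\infty}),$$

with constants independent of $N$, $w$ and $m$.

*Remark.* The point is that there is no term linear in $\eta$. Such a term would be a force times a displacement. By Newton's law the force is an acceleration, and is therefore almost an element of $X_N$. So is the displacement, and (2.2) applies.

*Proof.* By Lemma 1, $\eta\le C$. We compare the curve described by $w$ with the true orbit through the same point:

$$x(\theta,t)=\theta+t\omega+w(\theta+t\omega),\qquad y(\theta,t)=h(\theta+t\omega+\xi(\theta)),\qquad z=x-y.$$

Dots denote derivatives in $t$, and norms are taken in $\theta$. We have $\ddot y=-\nabla V(y)$, and each of $\dot y,\ddot y,\dots$ is bounded independently of $w$. Since $x=h(\theta+t\omega+\xi(\theta+t\omega))$ and $\|\xi(\cdot+t\omega)-\xi\|\le|t|\eta$, we get

$$\|z\|+\|\dot z\|\le C(1+|t|)\eta. \tag{3.2}$$

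Fix $\phi\in C_0^\infty(-1,1)$ with integral one, and let

$$J(g)=\int_{-1}^1\phi(t)\int e^{-iNm\cdot(\theta+t\omega)}g(\theta,t)\,d\theta\,dt.$$

Then $\hat f(Nm)=J(V(x))$. Integration by parts in $t$ gives

$$|J(g)|\le C_j\Omega^{-j}\max_{|t|\le1,\ i\le j}\|\partial_t^ig\|_{L^1}. \tag{3.3}$$

We write $V(x)=V(y)-(\ddot y,z)+\rho$. Taylor's formula shows that $|\rho|+|\dot\rho|\le C(|z|^2+|z||\dot z|)$. Hence $J(\rho)=O(\eta^2/\Omega)$ and $J(V(y))=O(\Omega^{-\infty})$. It remains to estimate $J((\ddot y,z))$.

Let $R=\Omega^{\delta/2}$, and smooth in time by

$$Sg(\theta,t)=\int_{\mathbb R}\psi(s)\,g(\theta,t-s/R)\,ds.$$

The higher moments of $\psi$ vanish, so $y-Sy$ and $\ddot y-S\ddot y$ are uniformly $O(\Omega^{-\infty})$. For $|t|\le1$ and $j\ge1$, (3.2) gives

$$\|Sz\|\le C\eta,\qquad\|\partial_t^jSz\|\le C_jR^{j-1}\eta. \tag{3.4}$$

From (3.3) and (3.4) we obtain $J((\ddot y,Sz))=O(\Omega^{-\infty})$.

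For each fixed $t$, both $S\ddot x$ and $x-Sx$ belong to $X_N$. Thus $J((S\ddot x,x-Sx))=0$ by (2.2). Up to errors $O(\Omega^{-\infty})$ the two factors are $\ddot y+S\ddot z$ and $z-Sz$, and their norms are $O(R)$. Consequently

$$J((\ddot y,z-Sz))=-J((S\ddot z,z-Sz))+O(\Omega^{-\infty}).$$

By (3.2), (3.4) and (3.3) with $j=1$, the first term on the right is at most $C\eta^2R^2/\Omega$ in modulus. ∎

To sum over $m$ we use the spacing of the divisors, as in Rüssmann [14]. Let $\mu\ge1$. By (2.1), the numbers $N\omega\cdot m$ with $|m|\le\mu$ are at least

$$\Delta=\gamma N(2\mu)^{-\tau}$$

apart. The $j$-th positive one is therefore at least $j\Delta$. With $m$ restricted to $0<|m|\le\mu$, and for $s>0$ and $r\ge2$, this gives

$$\#\{\Omega_m\le s\}\le\frac{2s}{\Delta},\qquad\sum_{\Omega_m>s}\Omega_m^{-2}\le\frac{C}{s\Delta},\qquad\sum\Omega_m^{-r}\le C\Delta^{-r}. \tag{3.5}$$

If $\Delta\ge1$, Lemma 2 gives in the same way

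$$\sum_{0<|m|\le\mu,\ \Omega_m\le s}|\hat f(Nm)|\le C\eta^2s^\delta/\Delta+C_r\Delta^{-r}. \tag{3.6}$$

**Lemma 3.** Let $u$ be a torus, $B>0$ and $0<a<1/\tau$. For large $N$, and uniformly for $w\in X_N$ with $\|Dw\|\le B$ and $\operatorname{amp}w\le N^a$,

$$A_N(w)-A(u)\ge\tfrac12\{A(w)-A(u)\}-O(N^{-\infty}).$$

*Proof.* Choose $a<b<1/\tau$ and $\mu=N^b$. By (3.1) the terms with $|m|>\mu$ contribute $O(N^{-\infty})$ to $A-A_N$. The others have $\Omega_m\le CN^2$, and $\Delta$ is a constant times $N^{1-b\tau}$. If $2\delta<1-b\tau$, then (3.6) bounds their sum by $o(1)\eta^2+O(N^{-\infty})$. Now apply Lemma 1. ∎

## 4. Convergence. Error Bounds

We measure the error against the tail

$$E_N=\sum_{|k|\ge N/2}|k|^2|\hat u(k)|.$$

**Theorem 1.** Assume (2.1), let $u$ be a torus, and let $0<a<1/\tau$. For all sufficiently large $N$ the following holds.

(a) Every minimizer $w_N$ of $A_N$ on $\{w\in X_N:\operatorname{amp}w\le N^a\}$ solves (2.3), and for some $c$

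$$\|w_N-u_c\|\le CN^{2\tau}E_N. \tag{4.1}$$

(b) If $V$ is even and $u$ is odd, then $A_N$ has exactly one minimizer $w_N$ among the odd functions in this set. It solves (2.3) and satisfies (4.1) with $c=0$. On the odd functions of $X_N$ we have $F_N'(w_N)\ge N^{-2\tau}/C$.

*Remark.* The error is $O(N^{-\infty})$, and so are all its derivatives. If $u$ is analytic for $|\operatorname{Im}\theta_i|<\sigma$, the error is $O(e^{-\sigma'N/2})$ for every $\sigma'<\sigma$, as for the truncated Fourier series of $u$. Since $V$ need not be small, the theorem applies for as long as the smooth torus survives.

*Proof.* We treat both cases together and write $w=w_N$.

We first locate $w$. The function $Pu$ is admissible, so $A_N(w)\le A_N(Pu)=A(u)+O(N^{-\infty})$. Lemmas 1 and 3 give $\eta=O(N^{-\infty})$. Let $c=\int\xi$. In case (b), $\xi$ is odd and $c=0$. The first derivatives of $\xi$ are $O(N^2)$, because those of $w$ are. Splitting the Fourier series of $\xi$ at $|k|=L$ we find

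$$\|\xi-c\|\le C(L^\tau\eta+N^2/L).$$

Here $L$ may be any power of $N$, so $\|w-u_c\|=O(N^{-\infty})$. Since $w-Pu_c\in X_N$, we also have

$$\|w-u_c\|_\infty=O(N^{-\infty}). \tag{4.2}$$

Thus $\operatorname{amp}w$ is bounded, the constraint is not active, and $F_N(w)=0$.

Next we prove stability, uniformly in $c$. Let $Q$ and $Q_N$ be the second variations of $A$ and $A_N$ at $u_c$, and put $g=\nabla V(\theta+u_c)=-D^2u_c$. The first variation of $A$ at $u_c$ vanishes. That of $A_N$ in a direction $v\in X_N$ is $\int(g-I_Ng,v)=O(N^{-\infty})\|v\|$.

Let $\|v\|=1$ and $t=N^{-r}$ with $r>d$, and apply Lemma 3 to $Pu_c+tv$. Replacing $Pu_c$ by $u_c$ changes both actions by $O(N^{-\infty})$, and the cubic remainders are $O(t^3N^{d/2})$. After division by $t^2$ we get $Q_N(v)\ge\frac12Q(v)-O(N^{d/2-r})$. As $r$ is arbitrary,

$$Q_N(v)\ge\tfrac12Q(v)-O(N^{-\infty})\|v\|^2\qquad(v\in X_N).$$

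Let $M_c=M(\cdot+c)$ and $\zeta=M_c^{-1}v$. The quadratic terms in Lemma 1 give $Q(v)=\|M_cD\zeta\|^2$. We have $\|\partial_i\zeta\|\le CN\|\zeta\|$, so at least half of $\|\zeta\|^2$ is carried by modes with $|k|\le C'N$. If $\int\zeta=0$, then (2.1) yields $\|D\zeta\|\ge N^{-\tau}\|\zeta\|/C$. We conclude that

$$Q_N(v)\ge N^{-2\tau}\|v\|^2/C\qquad\text{if }v\in X_N,\quad\int M_c^{-1}v=0. \tag{4.3}$$

In case (b), $M$ is even and every odd $v$ satisfies the side condition. The second variation of $A_N$ is Lipschitz in the max-norm of the base point, uniformly in $N$. Hence the bound (4.3) persists in a max-norm ball about $u$ of radius $N^{-2\tau}/C$. With (4.2) this proves uniqueness and the bound for $F_N'(w)$.

Finally we estimate $e=w-Pu_c$. In case (a) we first adjust $c$. At the present value of $c$, the map $c\mapsto\int M_c^{-1}(w-Pu_c)$ is $O(N^{-\infty})$ and has derivative $-I+O(N^{-\infty})$. Its second derivatives are bounded nearby. It therefore has a zero within distance $O(N^{-\infty})$, and we take this as $c$. In both cases (4.2) holds and $e$ satisfies the side condition in (4.3). Now

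$$0=\int(F_N(w),e)=\int(F_N(Pu_c),e)+Q_N(e)+O(N^{-\infty})\|e\|^2,$$

so $\|e\|\le CN^{2\tau}\|F_N(Pu_c)\|$. The residual is

$$F_N(Pu_c)=I_N(Pg-g)+I_N\{g-\nabla V(\theta+Pu_c)\}.$$

Its norm is at most $\|g-Pg\|_\infty+C\|u_c-Pu_c\|_\infty\le CE_N$, and (4.1) follows. ∎

## 5. Two Frequencies

We now let $d=2$ and $\tau=1$, which means that $\omega_1/\omega_2$ is badly approximable. For large $V$ there may be no torus, and we recall what takes its place.

Let $\mathcal L(x,v)=\frac12|v|^2-V(x)$. A probability measure $\nu$ on $\mathbb T^2\times\mathbb R^2$ with finite first moment is *closed* if $\int v\cdot\partial\varphi(x)\,d\nu=0$ for all smooth periodic $\varphi$. Let $\beta$ be the minimum of $\int\mathcal L\,d\nu$ over the closed measures with $\int v\,d\nu=\omega$. We need two known facts.

(i) The minimizing measures are invariant under the flow of $\ddot x+\nabla V(x)=0$. They are the *Mather measures* with rotation vector $\omega$, see [10], [9], [1].

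(ii) The least value of $\int_0^t\mathcal L(x,\dot x)$ over paths in $\mathbb R^2$ from $0$ to $t\omega$ is $t(\beta+o(1))$ as $t\to\infty$, see [10].

**Theorem 2.** Let $d=2$, assume (2.1) with $\tau=1$, and let $V$ be any smooth potential. Let $w_N$ minimize $A_N$ on all of $X_N$. If $V$ is even, $w_N$ may instead minimize among the odd functions of $X_N$. Let $\nu_N$ be the distribution of $(\theta+w_N,\ \omega+Dw_N)$ when $\theta$ is uniform on $\mathbb T^2$.

(a) We have $A_N(w_N)+\frac12|\omega|^2\to\beta$. The sequence $\nu_N$ is tight, and each of its weak limits is a Mather measure with rotation vector $\omega$.

(b) If a torus exists, then for large $N$ the function $w_N$ is a minimizer as in Theorem 1. In particular (4.1) holds.

*Remark.* There is no constraint here, so $w_N$ solves (2.3) for every $N$. Its definition requires no knowledge of the continuous problem.

*Proof.* We begin with estimates for an arbitrary $w\in X_N$ with $\|Dw\|\le B$. The last inequality in (3.5), with $r=2$ and $\mu=2N$, gives for every smooth $g$

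$$\sum_{0<|k|\le2N}|\hat g(k)|\le CN\|Dg\|. \tag{5.1}$$

Let $\mu=\lambda N\ge1$, so that $\Delta=\gamma/(2\lambda)$. Since $\sum\Omega_m^2|\hat f(Nm)|^2\le\|Df\|^2\le C$, (3.5) and Schwarz's inequality give

$$\#\{0<|m|\le\lambda N:\Omega_m\le s\}\le C\lambda s,\qquad\sum_{|m|\le\lambda N,\ \Omega_m>s}|\hat f(Nm)|\le C(\lambda/s)^{1/2}. \tag{5.2}$$

Suppose that $\alpha\le C\kappa N$ for some $\kappa>0$. By (5.2) and (3.1) with $r=18$, the shell $\lambda N/2<|m|\le\lambda N$ contributes at most $C\lambda s(\kappa/\lambda)^{18}+C(\lambda/s)^{1/2}$. We take $s=\lambda^{-1/3}(\lambda/\kappa)^{12}$ and add dyadic shells to obtain

$$\sum_{|m|>\lambda N}|\hat f(Nm)|\le C\kappa^6\lambda^{-16/3}. \tag{5.3}$$

We claim that

$$A_N(w)-A(w)\to0\quad\text{uniformly for }w\in X_N,\ \|Dw\|\le B. \tag{5.4}$$

By (5.1) we may use $\kappa=1$. Choose first $\lambda$ and then $s$ so that the sums in (5.3) and (5.2) are as small as we please. At most $C\lambda s$ terms remain, and by (2.1) they have $\gamma N/s\le|m|\le\lambda N$. It suffices to show that $\hat f(Nm)\to0$ along any sequence of such $N,w,m$ with $N\to\infty$.

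The Fourier series of $V$ converges absolutely, so we may assume $f=e^{il\cdot(\theta+w)}$ with $l$ fixed. Choose a coordinate $j$ with $|m_j|=|m|$, and let $e_j$ be the unit vector. Averaging over the translations $\theta\mapsto\theta+ye_j/N$, $0\le y\le1$, we find a point $\theta$ such that

$$|\hat f(Nm)|\le\Big|\int_0^1e^{iN(g_N(y)-q_Ny)}dy\Big|,$$

where

$$g_N(y)=\frac1N\,l\cdot\Big(w(\theta+ye_j/N)-\int w\Big),\qquad q_N=\frac{Nm_j-l_j}{N^2}.$$

By (5.1) and Bernstein's inequality, $g_N$ and all its derivatives are bounded on $\mathbb R$ by one constant. From any subsequence we can therefore extract another for which $q_N\to q\ne0$ and $g_N\to g$ locally with all derivatives. The limit $g$ is bounded and real analytic on $\mathbb R$. Hence $g'-q$ is not identically zero, and it has finitely many zeros in $[0,1]$. Outside arbitrarily short intervals about these zeros, one integration by parts shows that the integral is $O(1/N)$. This proves (5.4).

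To prove (a) we construct a trial function. Let $\varepsilon>0$. By (ii), for each large $t$ there is a smooth $\zeta_t$ on $[0,t]$, vanishing at both ends, with

$$\int_0^t\{\tfrac12|\dot\zeta_t|^2-V(s\omega+\zeta_t)\}\,ds\le t(\beta-\tfrac12|\omega|^2+\varepsilon).$$

Let $\Sigma\subset\mathbb T^2$ be a short segment with midpoint $0$, transversal to $\omega$. It cuts the lines of direction $\omega$ into pieces $\sigma+s\omega$, $0\le s\le t(\sigma)$, with $\sigma\in\Sigma$. The return time $t(\sigma)$ takes finitely many values, all of them large. Put $w(\sigma+s\omega)=\zeta_{t(\sigma)}(s)$. Then $w$ and the distributional derivative $Dw$ are bounded, and $A(w)\le\beta-\frac12|\omega|^2+2\varepsilon$ if $\Sigma$ is short enough.

If $V$ is even we can make $w$ odd. The reflection $\theta\mapsto-\theta$ permutes the pieces and fixes only finitely many. In each pair we keep $w$ on the piece whose base point comes first on $\Sigma$, and define it on the other by $w(-\theta)=-w(\theta)$. The bound for the action is preserved.

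Now $Pw\to w$ and $DPw\to Dw$ in $L^2$, so $A(Pw)\to A(w)$. By (5.4) it follows that $\limsup A_N(w_N)\le\beta-\frac12|\omega|^2$. On the other hand $\nu_N$ is closed and $\int v\,d\nu_N=\omega$, so

$$\beta\le\int\mathcal L\,d\nu_N=\tfrac12|\omega|^2+A(w_N)=\tfrac12|\omega|^2+A_N(w_N)+o(1).$$

This proves convergence of the action. The second moments of $\nu_N$ are bounded. Hence the sequence is tight, and every limit is closed with rotation vector $\omega$. By lower semicontinuity its action is at most $\beta$, and (a) follows from (i).

To prove (b), let $w=w_N$, and take $u$ odd in the odd case. Comparison with $Pu$ and Lemma 1 give

$$\eta^2\le C|A(w)-A_N(w)|+O(N^{-\infty}). \tag{5.5}$$

By (5.4), $\kappa=\eta+1/N$ tends to zero. We apply a de la Vallée Poussin mean to the identity $w=\xi+u(\theta+\xi)$. This operator reproduces $X_N$, has multipliers in $[0,1]$ supported in $|k|\le2N$, and is bounded in the max-norm independently of $N$. From (5.1) we get $\alpha\le C(N\eta+1)=C\kappa N$.

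Take $\lambda=\kappa^{1/2}$, $s=\kappa^{-6}$, $\delta=1/24$ and $r=6$. Then $\Delta=\gamma\kappa^{-1/2}/2\ge1$ for large $N$, and (3.6), (5.2) and (5.3) give

$$|A(w)-A_N(w)|\le C(\eta^2\kappa^{1/4}+\kappa^3+\kappa^{10/3})\le C\kappa^{9/4}.$$

If $\eta>1/N$, then (5.5) implies $\eta^2\le C\eta^{9/4}$. This is impossible for large $N$, because $\eta\to0$. Hence $\eta\le1/N$ and $\operatorname{amp}w\le C$, so $w$ lies in the set considered in Theorem 1. ∎

## 6. Two Counterexamples

Almost every $\omega$ satisfies (2.1) for each $\tau>d-1$, with $\gamma$ depending on $\tau$. For such $\omega$, Theorem 1 holds for all $0<a<1/(d-1)$. We first show that this exponent is critical when $d\ge3$.

**Theorem 3.** Let $d\ge3$, let $\omega$ satisfy (2.1) for each $\tau>d-1$, and let $1/(d-1)<a\le\infty$. If $w_N$ minimizes $A_N$ on $\{w\in X_N:\operatorname{amp}w\le N^a\}$, then $\|Dw_N\|\to0$ and $A_N(w_N)\to-\max V$.

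*Remark.* If $V$ is not constant, a torus has a coefficient $\hat u(k)\ne0$ with $k\ne0$, whereas $\hat w_N(k)\to0$. Thus $w_N$ stays away from all translates of $u$, however small $V$ is. For $a=\infty$ these spurious functions are exact solutions of (2.3).

*Proof.* Since $A_N(w)\ge\frac12\|Dw\|^2-\max V$, it is enough to find admissible $w$ with $A_N(w)\to-\max V$. We may assume $a<3/5$. Fix $b$ with $1/(d-1)<b<a$. In this proof $|\cdot|$ is the max-norm also for real vectors.

For large $\rho$, the convex body $|x|\le\rho$, $|\omega\cdot x|\le\frac12\gamma\rho^{-\tau}$ contains no nonzero integer point and has volume at least $\rho^{d-1-\tau}/C$. By Minkowski's second theorem its last successive minimum is at most $C\rho^{\tau-d+1}$. The same is then true of its covering radius. Taking $\tau$ close to $d-1$, we see that for every small $\varepsilon$ and every $x\in\mathbb R^d$ there is $k\in\mathbb Z^d$ with

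$$|k-x|\le\varepsilon^{-b},\qquad|\omega\cdot(k-x)|\le\varepsilon. \tag{6.1}$$

Let $\delta>0$ be small and fix a coordinate $j$. We use (6.1) with $x=e_j/N$ and $\varepsilon=N^{-1-3\delta}$. This gives a vector $K=Nm-e_j$, $m\in\mathbb Z^d$, with

$$|K|\le N^{1+b(1+3\delta)},\qquad|\omega\cdot K|\le N^{-3\delta}.$$

Let $p=\lfloor N^{a-\delta}\rfloor$. We use (6.1) again, with $x=K/p$ and $\varepsilon=N^{-3\delta}/p$. This gives $K=pk+k'$ with

$$|k'|\le p(pN^{3\delta})^b,\qquad p|\omega\cdot k|+|\omega\cdot k'|\le3N^{-3\delta}.$$

Since $a(1+b)<1$ and $b<a$, both $|k|$ and $|k'|$ are at most $N^{1-2\delta}$ if $\delta$ is small and $N$ is large.

Let $\chi$ be the convolution of $N^\delta\psi(N^\delta\,\cdot)$ with the $2\pi$-periodic function which equals $y$ on $(-\pi,\pi)$. It is a trigonometric polynomial of degree at most $N^\delta$, with $|\chi|\le C$ and $|\chi'|\le CN^\delta$. Moreover $\chi(y)\equiv y+O(N^{-\infty})$ modulo $2\pi$, unless $y$ is within $N^{-\delta/2}$ of a jump. Let $V$ attain its maximum at $x^*$, and define the $j$-th component of $w$ as

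$$x_j^*+p\{\chi(k\cdot\theta+\varphi)-\varphi\}+\chi(k'\cdot\theta+\varphi)-\varphi.$$

For large $N$ we have $w\in X_N$, $\operatorname{amp}w\le Cp\le N^a$ and $|Dw|\le CN^{-2\delta}$.

By averaging over $\varphi\in[0,2\pi]$, we can choose $\varphi$ so that only a fraction $O(N^{-\delta/2})$ of the grid points bring one of the $2d$ arguments near a jump. At the other grid points the $j$-th component of $\theta+w$ is congruent to

$$x_j^*+Nm\cdot\theta+O(N^{-\infty}).$$

Since $Nm\cdot\theta\in2\pi\mathbb Z$ on the grid, $[V(\theta+w)]\to\max V$. ∎

Hald obtained his torus from Moser's theorem on reversible systems, see [12, p. 49], whereas Lemmas 1 and 2 use a potential. To see that reversibility is not enough, consider

$$\ddot x_1=\ddot x_2=0,\qquad\ddot x_3=\varepsilon\{2(\dot x_3-\omega_3)\sin x_1+g(x_1,x_2)\} \tag{6.2}$$

with $g$ odd and periodic. This system is unchanged under $(t,x)\mapsto(-t,-x)$. If we write it as $\ddot x=G(x,\dot x)$, the continuous and discrete equations are

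$$D^2u=G(\theta+u,\omega+Du),\qquad D^2w=I_NG(\theta+w,\omega+Dw). \tag{6.3}$$

**Theorem 4.** Let $\omega=(1,\omega_2,\omega_3)$ satisfy (2.1), with $\omega_2>1$. There are an odd entire periodic function $g$ and $\varepsilon_0>0$ with the following properties. For every real $\varepsilon$ the system (6.2) has an odd entire torus $u$. For every $\varepsilon$ in a dense $G_\delta$ subset of $(0,\varepsilon_0)$ there are infinitely many $N$ for which the discrete equation has no odd solution with $\|w\|\le e^N$.

*Proof.* For any odd entire periodic $g$, let $q=e^{-2\varepsilon\cos\theta_1}$ and

$$y=q\{c+\varepsilon D^{-1}(g/q)\},$$

where $c$ is chosen so that $\int y=0$. Then $u=(0,0,D^{-1}y)$ is odd and entire and solves the first equation in (6.3). It does not depend on $\theta_3$, so $h$ is a diffeomorphism.

Let $N=2n+1$ and let $w$ be an odd discrete solution. Its first two components vanish. Fix $0<l\le n$ and put $s=n-l\omega_2$. For $0\le j\le2n$, let $y_j$ and $b_j$ be the coefficients at $(n-j,-l,0)$ of the third component of $Dw$ and of $-i\varepsilon I_Ng$. Then

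$$(s-j)y_j+\varepsilon(y_{j+1}-y_{j-1})=b_j,$$

where the indices of $y$ are taken modulo $N$.

Let $T$ be the block of this system with indices $1,\dots,2n$, and let $e=(1,0,\dots,0,-1)^{\mathsf T}$. For complex $|s|\le\frac14$ and $|\varepsilon|\le\frac18$, the Neumann series of $T^{-1}$ about the diagonal converges with ratio at most $\frac13$, and $\|T^{-1}\|\le2$. Elimination gives

$$\Gamma_N(s,\varepsilon)\,y_0=b_0-\varepsilon e^{\mathsf T}T^{-1}(b_1,\dots,b_{2n})^{\mathsf T},\qquad\Gamma_N=s+\varepsilon^2e^{\mathsf T}T^{-1}e. \tag{6.4}$$

The last row and column of $T^{-1}$ are $O(1/n)$. Each term in the series for the first diagonal entry is independent of $n$ when $n$ is large. Hence $\Gamma_N$ converges uniformly to a holomorphic function

$$\Gamma(s,\varepsilon)=s+\frac{\varepsilon^2}{s-1}+O(\varepsilon^3).$$

We return to real variables. If $\varepsilon_0$ is small, $\Gamma$ is strictly decreasing in $\varepsilon\in(0,\varepsilon_0)$, and for each such $\varepsilon$ it vanishes at some $|s|<\frac14$. Thus every open interval $U\subset(0,\varepsilon_0)$ contains two points at which $\Gamma(s,\cdot)$ has opposite signs for all $s$ in a nondegenerate closed interval. Since $\omega_2>1$ is irrational, $n-l\omega_2$ falls in that interval for infinitely many pairs with $0<l\le n$. For all but finitely many of them $\Gamma_N(s,\cdot)$ has a zero in $U$.

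Let $U_1,U_2,\dots$ list the open subintervals of $(0,\varepsilon_0)$ with rational ends. For each $U_i$ choose such a pair $(n_i,l_i)$, with $n_{i+1}\ge2n_i$ and $l_{i+1}>l_i$. Let $N_i$ and $s_i$ be the corresponding values of $N$ and $s$. We define the entire function

$$g=\sum_i\exp(-n_i^2)\sin(n_ix_1-l_ix_2).$$

Consider (6.4) with $(n,l)=(n_i,l_i)$. The earlier terms of $g$ do not contribute to the $b_j$, the $i$-th term contributes $-\frac12\varepsilon\exp(-n^2)$ to $b_0$ alone, and the later terms contribute $O(\varepsilon\exp(-4n^2))$. Hence $|\Gamma_Ny_0|\ge\frac14\varepsilon\exp(-n^2)$ for large $i$.

The set of $\varepsilon\in(0,\varepsilon_0)$ with $|\Gamma_{N_i}(s_i,\varepsilon)|<\exp(-2n_i^2)$ is open and meets $U_i$. By Baire's theorem the points lying in infinitely many of these sets form a dense $G_\delta$. For such a point and the corresponding large $i$, any odd solution satisfies

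$$\|w\|\ge|y_0/s|\ge\varepsilon\exp(n^2)>e^N.\qquad∎$$

## 7. Numerical Aspects

The stability bound in Theorem 1 shows that $w_N$ can be found by the inverse-free iteration of [6],

$$v_{n+1}=v_n-B_nF_N(v_n),\qquad B_{n+1}=B_n\{2I-F_N'(v_{n+1})B_n\}. \tag{7.1}$$

We work on the odd functions of $X_N$, in the situation of Theorem 1(b). The spectrum of the symmetric operator $H=F_N'(w_N)$ lies between $\lambda_-=N^{-2\tau}/C$ and $\lambda_+=CN^2$.

**Corollary 1.** In this situation let $N$ be large, $B_0=I/\lambda_+$ and $\|v_0-w_N\|\le N^{-4\tau-d-2}$. Then

$$\|v_n-w_N\|\le\exp(-2^nN^{-2\tau-2}/C).$$

*Remark.* By (4.1) the solution $w_{N/2}$ is an admissible initial guess for large even $N$. Once a sufficiently fine grid has been solved, the mesh can therefore be halved indefinitely.

*Proof.* We adapt the proof of [6, Theorem 1]. The derivative $F_N'$ has a Lipschitz constant $K=CN^{d/2}$, and we may assume $K\ge\lambda_-$. Let

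$$r_n=\|I-B_nH\|,\qquad x_n=4K\|v_n-w_N\|/\lambda_-.$$

If $r_n\le1$, then $\|B_nH\|\le2$ and $\|B_n\|\le2/\lambda_-$. The first equation in (7.1) then gives $x_{n+1}\le r_nx_n+\frac14x_n^2$. The second gives

$$I-B_{n+1}H=(I-B_nH)^2+B_n\{F_N'(v_{n+1})-H\}B_nH,$$

so $r_{n+1}\le r_n^2+x_{n+1}$. Hence $r_{n+1}+x_{n+1}\le(r_n+x_n)^2$. For large $N$ we have $r_0+x_0\le1-\lambda_-/(2\lambda_+)$, and the result follows by induction. ∎

We end with the discs of [6, Section 6]. Their moments of inertia form the mass matrix, and

$$V(x)=-k\{lr_1\cos x_1+lr_2\cos x_2+r_1r_2\cos(x_1-x_2)\},$$

where now $k$ is the spring constant, $l$ the distance between the axes, and $r_1,r_2$ the radii. The potential is even, and $\omega=(\sqrt2,1)$ satisfies (2.1) with $\tau=1$. Theorems 1 and 2 therefore answer Hald's question as follows.

**Corollary 2.** For every spring constant and every $N$, the discrete equations for the discs with $\omega=(\sqrt2,1)$ have an odd solution $w_N$ of least action. As $N\to\infty$, all limit measures of these solutions are Mather measures with rotation vector $\omega$. If a torus exists, then $w_N$ is unique for large $N$ and $\|w_N-u\|\le CN^2E_N$, where $u$ is the odd torus. For a sufficiently weak spring $u$ exists and is analytic by Moser's theorem, and the convergence is exponential.
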